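# DISTANCE FROM THE IDENTITY SETS THE SAMPLE COMPLEXITY OF AFFINE PATH LAW MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Path law matching fits a steering map by minimizing a kernel discrepancy, the Kolmogorov loss, between cached source and reference trajectories. Its guarantee contains an estimation error that was left uncontrolled for learned maps. We determine the worst case order of this error for affine steering with Gaussian or rational quadratic interval kernels. Given $n$ independent source trajectories, the expected squared source error is $O((1+\rho^2)/n)$, uniformly over maps whose matrices lie within total Frobenius distance $\rho$ of the identity. The constant is absolute, and no assumption is made on the activations. Singular maps are allowed, and a matrix shared by several layers is counted once. Learning one direction to ablate at every layer therefore costs $O(1/n)$, whatever the width and depth. The rate cannot be improved. For one shared matrix in dimension $d\ge2$, $\rho^2\ge2$, the standard kernels with unit scales, and $m$ reference trajectories, the minimax population loss is of order $\min\{1,\min(\rho^2,d)/n+1/m\}$, even when an exact match exists. For these kernels with uniform weights, adaptive angular steering with one shared plane has worst case squared error at least of order $\min\{1,J/n\}$ on $J\le d-3$ sites, so the depth free bound does not extend to it.

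## 1 INTRODUCTION

Activation steering changes the behavior of a frozen language model through simple maps on its hidden states. Common choices are translations (Rimsky et al., 2024), projections (Arditi et al., 2024), affine maps (Rodríguez et al., 2025), and rotations (Vu & Nguyen, 2025). Anonymous (2026), cited below as PLM, fits such maps by matching the joint law of activations across layers. Its Kolmogorov loss is a squared maximum mean discrepancy (MMD).

The jailbreak experiments of PLM learn directions with thousands of coordinates from 416 source prompts. Its Proposition C.1 bounds the population discrepancy of the fitted map by the training discrepancy, a caching error, and an estimation error $g_\theta$. The authors point out that they do not control $g_\theta$ once the map has been selected from data. How small is this term, and could a different fitting procedure need fewer prompts?

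Existing uniform bounds answer only in part. Bounds based on pseudo-dimension (Srebro & Ben-David, 2006; Sriperumbudur et al., 2009; Ying & Campbell, 2010) grow with the hidden dimension, even for one ablated direction. The bound of Ni & Huo (2024) uses the Gaussian complexity of the transformed sample, which grows with the size of the activations. PAC-Bayesian bounds on the spectral measure of the kernel (Letarte et al., 2019) can be dimension free, but their divergence term is infinite for a projection.

In this work, we show that the relevant quantity is the squared Frobenius distance of the steering matrices from the identity. Our contributions are:

1. **A bound free of width and depth.** For affine steering and every source path law, the squared source error is at most a constant times $(1+\rho^2)/n$. There is no logarithmic factor and no moment assumption (Theorem 4.1).
2. **A matching lower bound.** For a shared matrix and the standard kernels, no procedure that outputs affine maps improves on the worst case rate of minimizing the empirical Kolmogorov loss, even when an exact match exists (Theorem 4.3).
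3. **Rates for specific map families.** For the standard kernels, we give the worst case order of the error for shared and layerwise ablations, diagonal maps, and rank one corrections. An example shows that angular steering can pay for depth although its parameters are shared (Theorem 4.5).

## 2 THE ESTIMATION PROBLEM IN PATH LAW MATCHING

### 2.1 CACHED TRAJECTORIES AND AFFINE STEERING

A trajectory $z=(z_1,\dots,z_J)\in(\mathbb R^d)^J$ lists the activations at $J$ recorded sites. We observe independent samples of $n$ trajectories from the source law $\mathcal D_s$ and $m$ from the reference law $\mathcal D_r$. Their empirical laws are $\widehat{\mathcal D}_s$ and $\widehat{\mathcal D}_r$. Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

**Definition 2.1 (Kernels).** A kernel is *admissible* if $K=\sum_I w_IK_I$, where $I$ ranges over contiguous groups of sites, the weights are nonnegative and sum to one, and

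$$K_I(z,z')=\varphi\Big(\tfrac12\sum_{\ell\in I}c_{I,\ell}\|z_\ell-z'_\ell\|^2\Big),\qquad \varphi(t)=\int_0^\infty \exp(-st)\,d\mu(s).$$

Here $c_{I,\ell}\ge0$ and $\mu$ is a probability measure. The kernel is *standard* if $c_{I,\ell}=1/|I|$ and $\varphi(t)$ is $\exp(-t)$ or $(1+t)^{-1}$.

The Gaussian and rational quadratic interval kernels of PLM are admissible for all scales and bandwidths. The standard kernels are those of its experiments, with unit scales. Every admissible kernel satisfies $0\le K\le1$ and $K(z,z)=1$.

**Definition 2.2 (Affine steering).** Divide the steered sites into $G$ fixed groups. At a site $\ell$ in group $a$, the map $\mathcal S_\theta$ sends $z_\ell$ to $A_az_\ell+b_\ell$. Other sites are unchanged. Set

$$\|\theta\|^2=\sum_{a=1}^G\|A_a-\mathrm{Id}\|_F^2 .$$

The biases are unrestricted. Ablating $k$ orthonormal directions at all sites has $G=1$ and $\|\theta\|^2=k$.

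Write $\mathcal S_\theta\mathcal D$ for the image of a law $\mathcal D$. The cached population loss is $\mathcal L(\theta)=\mathrm{MMD}_K^2(\mathcal S_\theta\mathcal D_s,\mathcal D_r)$, and $\widehat{\mathcal L}(\theta)$ is its version for the empirical laws. The estimation error of PLM is $g_\theta=g^s_\theta+g^r$, where

$$g^s_\theta=\mathrm{MMD}_K(\mathcal S_\theta\widehat{\mathcal D}_s,\mathcal S_\theta\mathcal D_s),\qquad g^r=\mathrm{MMD}_K(\widehat{\mathcal D}_r,\mathcal D_r).$$

The triangle inequality gives

$$\big|\mathcal L(\theta)^{1/2}-\widehat{\mathcal L}(\theta)^{1/2}\big|\le g_\theta. \tag{1}$$

For a fixed kernel, $\mathbb E(g^r)^2\le1/m$. The difficulty lies in $g^s_\theta$, because $\theta$ is fitted on the source sample.

### 2.2 WHY COUNTING PARAMETERS IS INSUFFICIENT

Consider one site, the Gaussian kernel, and the ablation of a unit vector $u$. On a pair of activations with difference $x$, the steered kernel equals

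$$\exp\big(-\tfrac12\|x\|^2+\tfrac12(u^\top x)^2\big).$$

These functions pseudo-shatter $d-1$ coordinate vectors, so pseudo-dimension cannot give a dimension free bound.

Two other standard arguments also fail. A rotation of $u$ through an angle of order $1/\|x\|$ can change the kernel value by a constant, so there is no uniform Lipschitz bound. The spectral measure $\mathcal N(0,\mathrm{Id}-uu^\top)$ is singular with respect to $\mathcal N(0,\mathrm{Id})$, so a direct change of measure gives nothing. Both failures come from distant pairs that the ablation brings together. We will show that a few such pairs describe almost all the others.

## 3 FROM ESTIMATION ERROR TO A RADEMACHER CHAOS

Symmetrization reduces $(g^s_\theta)^2$ to a signed sum of kernel values over pairs of samples. When a matrix $A$ is shared by several sites, each kernel value has the form $\exp(-\operatorname{tr}(MD))$. Here $M=A^\top A$, and $D$ sums the outer products of the differences at those sites. Depth enters only through the rank of $D$, so we prove a bound for matrices $D$ of arbitrary rank.

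For a positive semidefinite matrix $M$ with eigenvalues $\lambda_i$, let

$$\beta(M)=\sum_i(\sqrt{\lambda_i}-1)^2 .$$

Let $E$ be the set of pairs $e=\{i,i'\}$ of distinct indices in $\{1,\dots,n\}$. For independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$, put $\varepsilon_e=\varepsilon_i\varepsilon_{i'}$.

**Theorem 3.1 (Chaos bound around the identity).** *Let $(D_e)_{e\in E}$ be arbitrary positive semidefinite $p\times p$ matrices. For every integer $r\ge1$,*

$$\mathbb E\sup_{M\succeq0,\ \beta(M)\le r}\Big|\sum_{e\in E}\varepsilon_e\exp(-\operatorname{tr}(MD_e))\Big|\le Crn. \tag{2}$$

*The same bound holds with $r=p$ for the supremum over all $M\succeq0$.*

**Remark 3.2.** The proof, in Appendix A, has three parts. First, $O(r)$ pairs chosen to maximize a determinant define a metric in which most pairs that are close under $M$ have bounded length. Second, a Poisson process represents $\exp(-\operatorname{tr}(MD))$ by bounded random features for every rank of $D$. Third, we change measure in the new metric at a sequence of accuracy levels. The information cost grows polynomially with the level, while the variance decays faster than any polynomial. This removes all logarithmic factors.

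## 4 THEORETICAL ANALYSIS

We begin with the upper bound. All results of this section are proved in Appendix B.

**Theorem 4.1 (Uniform estimation error).** *Let $K$ be an admissible kernel that is fixed or independent of the source sample. For every path law $\mathcal D_s$ and every $\rho\in[0,\infty]$,*

$$\mathbb E\sup_{\|\theta\|\le\rho}(g^s_\theta)^2\le C\,\frac{1+\min\{\rho^2,Gd\}}{n}. \tag{3}$$

*For $\alpha\in(0,1)$, with probability at least $1-\alpha$, all affine steering maps simultaneously satisfy*

$$g^s_\theta\le C\sqrt{\frac{1+\min\{\|\theta\|^2,Gd\}+\log(1/\alpha)}{n}}. \tag{4}$$

*If $K$ is a function of the first $m_0$ reference trajectories, then $\mathbb E(g^r)^2\le1/m+2m_0^2/m^2$.*

**Remark 4.2.** Equation 4 holds for the fitted map however it was obtained, so it can be inserted into Proposition C.1 of PLM. The last statement covers the bandwidth rule of PLM, which uses at most 91 reference trajectories. For one ablated direction shared by all sites, the source error has the same order as for a map fixed in advance.

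We next ask whether another loss or another algorithm could do better. Let $\Theta_\rho$ consist of the maps with one matrix $A$ shared by all sites and $\|A-\mathrm{Id}\|_F\le\rho$. Let $\mathcal P_\rho$ consist of the pairs of laws with $\mathcal S_\theta\mathcal D_s=\mathcal D_r$ for some $\theta\in\Theta_\rho$.

**Theorem 4.3 (Minimax loss under exact matchability).** *Let $K$ be a standard kernel with any weights. For all $J,n,m\ge1$, $d\ge2$, and $\rho^2\in[2,\infty]$,*

$$\inf_{\hat\theta}\ \sup_{(\mathcal D_s,\mathcal D_r)\in\mathcal P_\rho}\mathbb E\,\mathcal L(\hat\theta)\ \asymp\ \min\Big\{1,\ \frac{\min\{\rho^2,d\}}{n}+\frac1m\Big\}.$$

*The infimum ranges over randomized procedures that may output an arbitrary affine map at each site. The rate is attained by minimizing $\widehat{\mathcal L}$ over $\Theta_\rho$ to within $1/n$.*

**Remark 4.4.** The hard instances come from a known network with identity layers, so additional passes through the model give no information. The lower bound also holds for the loss of actual intervened trajectories. The two samples play different roles: reaching loss $\epsilon$ takes of order $\min\{\rho^2,d\}/\epsilon$ source trajectories, but only of order $1/\epsilon$ reference trajectories.

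Finally, we turn to specific families. For a family $\Theta$, define its worst case error by

$$\mathcal E(\Theta)=\sup_{\mathcal D_s}\mathbb E\sup_{\theta\in\Theta}(g^s_\theta)^2 .$$

Adaptive angular steering (Vu & Nguyen, 2025) is not affine. When a fixed feature direction has positive inner product with $x$, it sends $x$ to

$$(\mathrm{Id}-BB^\top)x+\|B^\top x\|\,Bv, \tag{5}$$

and otherwise it leaves $x$ unchanged. The learned matrix $B\in\mathbb R^{d\times2}$ has orthonormal columns. The fixed unit vector $v\in\mathbb R^2$ encodes the target angle.

**Theorem 4.5 (Rates for steering families).** *For a standard kernel and $d\ge2$, the following hold.*

| | Family | Conditions | $\mathcal E(\Theta)$ |
|---|---|---|---|
| (a) | Shared ablation of $k$ directions | $1\le k\le d/2$ | $\asymp\min\{1,k/n\}$ |
| (b) | Shared diagonal matrix, or shared full matrix | none | $\asymp\min\{1,d/n\}$ |
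| (c) | Shared $A=\mathrm{Id}+U$, $\operatorname{rank}U\le1$, $\lVert U\rVert_F\le\rho$ | $\rho\ge1$ | $\asymp\min\{1,\min\{\rho^2,d\}/n\}$ |
| (d) | Separate ablation of $k$ directions at each site | $1\le k\le d/2$, uniform weights | $\asymp\min\{1,Jk/n\}$ |
| (e) | Angular steering with one shared plane | $d\ge J+3$, uniform weights | $\ge c\min\{1,J/n\}$ |

**Remark 4.6.** Low rank alone gives no protection in the worst case. An unrestricted rank one correction is as costly as a full matrix. In (e), different sites can have different mean offsets, and the norm in Equation 5 then lets one plane act as a different projection at each site. The examples for (d) and (e) use rare large activations, and (e) also uses large offsets.

## 5 CONCLUSION

We determined the worst case order of the estimation term in affine path law matching. It is governed by the distance of the steering matrices from the identity. For a shared matrix and the standard kernels, the empirical Kolmogorov loss already attains the minimax rate.

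The results have three limitations. The constant in Theorem 3.1 is not optimized and is much too large to certify a fit on 416 prompts numerically. The upper bounds concern independent samples of cached trajectories, and they control neither the caching error nor the error in model outputs. For angular steering we prove only a lower bound.

## A PROOF OF THE CHAOS BOUND

Assume $n\ge2$ and write $N=|E|$. We first prove three lemmas.

### A.1 A METRIC DETERMINED BY FEW PAIRS

**Lemma A.1.** *Let $\beta(M)\le r$ and let $j\ge1$ be an integer. Put $q=16r$, $s=2^jq$, and $\eta=1/(16j)$. Draw $e_1,\dots,e_s$ independently and uniformly from $E$. There is a set $S\subseteq\{1,\dots,s\}$ with $|S|\le q$, determined by $M$ and these draws, such that $B=\mathrm{Id}+\eta\sum_{a\in S}D_{e_a}$ satisfies*

$$\beta(B^{1/2}MB^{1/2})\le4r, \tag{6}$$

$$\mathbb E\,\#\{e:\operatorname{tr}(MD_e)\le j,\ \operatorname{tr}(B^{-1}D_e)>16j\}\le2^{-j}N. \tag{7}$$

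*Proof.* Call an index $a$ *near* if $\operatorname{tr}(MD_{e_a})\le j$. For an index set $T$, write $B_T=\mathrm{Id}+\eta\sum_{a\in T}D_{e_a}$. Choose $S$ to maximize $\det B_S$ among sets of at most $q$ near indices, including the empty set. Break ties by a fixed rule.

The matrix $B^{1/2}MB^{1/2}$ has the same eigenvalues as $M^{1/2}BM^{1/2}=M+W$, where $W\succeq0$ and $\operatorname{tr}W\le\eta qj=r$. By Weyl's monotonicity, its ordered eigenvalues $\lambda_i'$ are at least the ordered eigenvalues $\lambda_i$ of $M$. Hence

$$\sum_i(\sqrt{\lambda_i'}-\sqrt{\lambda_i})^2\le\sum_i(\lambda'_i-\lambda_i)\le r.$$

The triangle inequality gives Equation 6.

Now draw one more pair $e_{s+1}$. We claim that if it belongs to the set in Equation 7, then allowing the index $s+1$ strictly increases the maximal determinant. Let $S'=S\cup\{s+1\}$. Since $\det(\mathrm{Id}+X)\ge1+\operatorname{tr}X$ for $X\succeq0$,

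$$\det B_{S'}\ge\big(1+\eta\operatorname{tr}(B^{-1}D_{e_{s+1}})\big)\det B>2\det B .$$

This proves the claim when $|S|<q$.

Suppose $|S|=q$. At most $4r$ eigenvalues of $M$ are below $1/4$, since each contributes more than $1/4$ to $\beta(M)$. The projection $P$ onto the remaining eigenspaces satisfies $P\preceq4M$. Put $H=B_{S'}-\mathrm{Id}$. The matrix $H(\mathrm{Id}+H)^{-1}$ is bounded above by both $\mathrm{Id}$ and $H$, so

$$\sum_{a\in S'}\eta\operatorname{tr}(B_{S'}^{-1}D_{e_a})=\operatorname{tr}\big(H(\mathrm{Id}+H)^{-1}\big)\le4r+4\operatorname{tr}(MH)\le\frac q4+\frac{q+1}4 .$$

Some $a\in S'$ therefore contributes at most $1/2$. Since $\det(\mathrm{Id}-X)\ge1-\operatorname{tr}X$ for $0\preceq X\preceq\mathrm{Id}$, removing this index gives

$$\det B_{S'\setminus\{a\}}\ge\tfrac12\det B_{S'}>\det B.$$

The claim follows.

Among the $s+1$ indices, at most $q$ have the property that deleting them lowers the maximal determinant, because such an index lies in every maximizing set. By exchangeability, the last index has this property with probability at most $q/(s+1)\le2^{-j}$. This proves Equation 7. □

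### A.2 BOUNDED RANDOM FEATURES

**Lemma A.2.** *Let $\Sigma,D\succeq0$ and $u=\operatorname{tr}(\Sigma D)$. Let $(t_i,\omega_i)$ be a Poisson process on $[0,\infty)\times\mathbb R^p$ with intensity $dt\otimes\mathcal N(0,\Sigma)$. Define*

$$\tau=\min\{t_i:t_i<\omega_i^\top D\omega_i\},\qquad\min\emptyset=\infty.$$

*Then $\mathbb P(\tau=\infty)=\exp(-u)$. For every $k\ge1$,*

$$\mathbb P(\tau>k)\le\exp(-\min\{u,k\}/4),\qquad \mathbb P(k<\tau<\infty)\le6\sqrt k\exp(-\sqrt k/4).$$

*Proof.* The case $u=0$ is immediate. Otherwise let $Y=\omega^\top D\omega$ with $\omega\sim\mathcal N(0,\Sigma)$. The void probabilities of the process give

$$\mathbb P(\tau=\infty)=\exp(-\mathbb EY),\qquad\mathbb P(\tau>k)=\exp(-\mathbb E\min\{Y,k\}).$$

The variable $Y/u$ is a convex combination of $\chi_1^2$ variables. By convexity, $\mathbb EY^2\le3u^2$ and $\mathbb E\exp(Y/(4u))\le\sqrt2$.

Put $u'=\min\{u,k\}$. Apply $\min\{y,k\}\ge y-y^2/(4k)$ to $y=Yu'/u\le Y$. This gives

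$$\mathbb E\min\{Y,k\}\ge u'-\frac{3u'^2}{4k}\ge\frac{u'}4,$$

which is the first inequality. It implies the second when $u\ge\sqrt k$. When $u<\sqrt k$, we use $x_+\le\exp(x)$ to obtain

$$\mathbb P(k<\tau<\infty)\le\mathbb E(Y-k)_+\le4\sqrt2\,u\exp(-k/(4u))\le6\sqrt k\exp(-\sqrt k/4).\qquad\square$$

### A.3 CHANGE OF MEASURE

We use Bonami's inequality (O'Donnell, 2014, Theorem 9.21): a polynomial $Z$ of degree at most two in independent uniform signs satisfies $\|Z\|_k\le(k-1)\|Z\|_2$ for $k\ge2$.

**Lemma A.3.** *Under $\mathbf P$, let $\varepsilon$ be uniform and independent of $W$. Let $\mathbf Q\ll\mathbf P$ and $\Lambda=\log(d\mathbf Q/d\mathbf P)$. For every bounded measurable $a(W)\in\mathbb R^E$,*

$$\mathbb E_{\mathbf Q}\Big|\sum_e\varepsilon_ea_e\Big|\le6\big(\|\Lambda\|_{L^2(\mathbf Q)}+2\big)\big(\mathbb E_{\mathbf Q}\|a\|^2\big)^{1/2}.$$

*Proof.* Let $Z=\sum_e\varepsilon_ea_e/\|a\|$, with $Z=0$ when $a=0$. Under $\mathbf P$ and given $W$, we have $\|Z\|_k\le k$ for every integer $k\ge1$. Hence

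$$\mathbb E_{\mathbf P}\exp(|Z|/6)\le1+\sum_{k\ge1}\frac{k^k}{6^kk!}\le2.$$

The variable $V=|Z|/6-\Lambda$ thus satisfies $\mathbb E_{\mathbf Q}\exp(V)\le2$. Since $x_+^2\le\exp(x)$, we get $\|V_+\|_{L^2(\mathbf Q)}\le2$. It follows that $\|Z\|_{L^2(\mathbf Q)}\le6(\|\Lambda\|_{L^2(\mathbf Q)}+2)$. The Cauchy–Schwarz inequality finishes the proof. □

### A.4 PROOF OF THEOREM 3.1

The set $\{M\succeq0:\beta(M)\le r\}$ is compact. For each sign vector, fix a maximizer $M=M(\varepsilon)$ in Equation 2.

**Partition of the pairs.** Apply Lemma A.1 at each level $j\ge1$. Use lists $U_j$ of random pairs that are independent of one another and of $\varepsilon$. Denote the resulting objects by $S_j$, $B_j$, and $\eta_j=1/(16j)$.

Let $E_j$ be the set of pairs for which $j$ is the first level with $\operatorname{tr}(B_j^{-1}D_e)\le16j$. Since $B_j\succeq\mathrm{Id}$, every pair qualifies by a deterministic finite level. The sets $E_j$ therefore partition $E$. Equation 7 at level $j-1$ gives

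$$\mathbb E\,\#\{e\in E_j:\operatorname{tr}(MD_e)\le j-1\}\le2^{-(j-1)}N. \tag{8}$$

This is trivially true for $j=1$ as well.

**Decomposition into features.** Fix $j$ and set

$$M_j=M+\eta_jB_j^{-1},\qquad h_e=\exp\big(\eta_j\operatorname{tr}(B_j^{-1}D_e)\big).$$

Then $\exp(-\operatorname{tr}(MD_e))=h_e\exp(-\operatorname{tr}(M_jD_e))$, and $h_e\le3$ on $E_j$.

Given $\varepsilon$ and all the lists $U$, draw the Poisson process of Lemma A.2 with $\Sigma=M_j$. Use this one process to define a time $\tau_e$ for every $D_e$. Put

$$a_e^{jj}=\mathbf 1_{E_j}(e)\,h_e\,\mathbf 1\{\tau_e>j\},\qquad a_e^{jk}=-\mathbf 1_{E_j}(e)\,h_e\,\mathbf 1\{k-1<\tau_e\le k\}\quad(k>j).$$

The sum of these variables over $k\ge j$ is $\mathbf 1_{E_j}(e)h_e\mathbf 1\{\tau_e=\infty\}$. Consequently,

$$\exp(-\operatorname{tr}(MD_e))=\sum_{j\ge1}\sum_{k\ge j}\mathbb E\big[a_e^{jk}\mid\varepsilon,U\big]. \tag{9}$$

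**Size of the features.** We have $\operatorname{tr}(M_jD_e)\ge\operatorname{tr}(MD_e)$. Equation 8 and the first inequality of Lemma A.2 therefore give

$$\mathbb E\|a^{jj}\|^2\le9N\big(2^{-(j-1)}+\exp(-(j-1)/4)\big).$$

For $k>j$, apply the second inequality at time $k-1$. In both cases,

$$\mathbb E\|a^{jk}\|^2\le CN\exp(-\sqrt k/8),\qquad k\ge j. \tag{10}$$

**Information in the features.** Fix $k\ge j$. Let $W$ consist of $U_1,\dots,U_j$, the sets $S_1,\dots,S_j$, and the level $j$ process restricted to times at most $k$. The vector $a^{jk}$ is a function of $W$ alone. Let $\mathbf Q$ be the joint law of $(\varepsilon,W)$.

Define $\mathbf P$ by keeping the law of the signs and lists and making two changes:

- Each $S_i$ is drawn independently and uniformly from the family $\mathcal F_i$ of subsets of $\{1,\dots,2^iq\}$ of size at most $q=16r$. It defines $B_i$ by the same formula as before.
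- The Poisson marks have law $\mathcal N(0,(1+\eta_j)B_j^{-1})$.

Under $\mathbf P$, the signs are independent of $W$. Both mark laws are nondegenerate, and the arrival rate is one under both measures. Thus, $\mathbf Q$ almost surely,

$$\Lambda=\sum_{i\le j}\log|\mathcal F_i|+\sum_{t_i\le k}\psi(\omega_i),$$

where $\psi$ is the log density ratio of the two mark laws. Since $|\mathcal F_i|\le(3\cdot2^i)^q$, the first sum is at most $Crj^2$.

Let $\lambda_i$ be the eigenvalues of $B_j^{1/2}MB_j^{1/2}$, and put $\sigma_i^2=(\lambda_i+\eta_j)/(1+\eta_j)$. Given $\varepsilon$ and the lists, $\psi(\omega)$ is distributed under $\mathbf Q$ as

$$\tfrac12\sum_i\big[(\sigma_i^2-1)\xi_i^2-\log\sigma_i^2\big],$$

with independent standard normal $\xi_i$. Each $\sigma_i^2$ lies between $\lambda_i$ and $1$, so Equation 6 gives $\sum_i(\sigma_i-1)^2\le4r$. Also $1/\sigma_i\le\sqrt{1+16j}$. Using

$$0\le\sigma^2-1-\log\sigma^2\le\sigma^2-3+2/\sigma=(\sigma-1)^2(1+2/\sigma),$$

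we find that the mean of $\psi$ lies in $[0,Crj]$. Its variance is

$$\tfrac12\sum_i(\sigma_i^2-1)^2\le2r(2+2\sqrt r)^2\le32r^2.$$

The number of marks is Poisson with mean $k$, and its $L^2$ norm is at most $2k$. Minkowski's inequality, applied conditionally on this number, yields

$$\|\Lambda\|_{L^2(\mathbf Q)}\le Crk^2. \tag{11}$$

**Summation.** Combine Equations 9, 10, and 11 with Lemma A.3. The left side of Equation 2 is at most

$$\sum_{k\ge1}\sum_{j\le k}\mathbb E\Big|\sum_e\varepsilon_ea_e^{jk}\Big|\le Cr\sqrt N\sum_{k\ge1}k^3\exp(-\sqrt k/16)\le Crn.$$

For the last assertion, note that $0\preceq M\preceq\lambda\,\mathrm{Id}$ implies $\beta(M/\lambda)\le p$. Apply Equation 2 to the matrices $\lambda D_e$, and let $\lambda\to\infty$ by monotone convergence. □

## B PROOFS FOR THE THEORETICAL ANALYSIS

### B.1 PROOF OF THEOREM 4.1

Condition on $K$, and let $z^1,\dots,z^n$ be the source sample. All suprema below are measurable by continuity in $\theta$. Symmetrization in the reproducing kernel Hilbert space gives

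$$\mathbb E\sup_\theta(g_\theta^s)^2\le\frac4{n^2}\,\mathbb E\sup_\theta\Big[n+2\sum_{i<i'}\varepsilon_i\varepsilon_{i'}K(\mathcal S_\theta z^i,\mathcal S_\theta z^{i'})\Big]. \tag{12}$$

Set $p=Gd+1$ and $M_\theta=\operatorname{diag}(A_1^\top A_1,\dots,A_G^\top A_G,1)$. The trace of a matrix is at most the sum of its singular values, so $\beta(M_\theta)\le\|\theta\|^2$.

For an interval $I$ and a pair $e=\{i,i'\}$, write $x_\ell=z^i_\ell-z^{i'}_\ell$. Let $D_e^I$ be block diagonal. Its block $a$ is $\frac12\sum c_{I,\ell}x_\ell x_\ell^\top$, summed over the sites of $I$ in group $a$. Its last entry is $\frac12\sum c_{I,\ell}\|x_\ell\|^2$, summed over the unsteered sites of $I$. The biases cancel, and

$$K(\mathcal S_\theta z^i,\mathcal S_\theta z^{i'})=\sum_Iw_I\int\exp\big(-\operatorname{tr}(M_\theta\,sD_e^I)\big)\,d\mu(s).$$

In Equation 12, move the supremum inside this sum and integral. Apply Theorem 3.1 to each family $(sD^I_e)_e$, either with $r=\lfloor\rho^2\rfloor+1$ or without a constraint on $M$. This proves Equation 3.

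For an integer $r\ge1$, let $Z_r$ be the supremum of $g^s_\theta$ over maps with $\min\{\|\theta\|^2,Gd\}\le r$. Then $\mathbb EZ_r\le C\sqrt{r/n}$. Replacing one trajectory changes $Z_r$ by at most $\sqrt2/n$. The bounded differences inequality (McDiarmid, 1989) gives

$$\mathbb P(Z_r>\mathbb EZ_r+t)\le\exp(-nt^2).$$

Take $nt^2=r+\log(1/\alpha)$ and sum over $r$ to obtain Equation 4.

Finally, condition on the first $m_0$ reference trajectories. Their centered feature vectors each have norm at most $\sqrt2$. The remaining ones are independent, have mean zero, and have second moment at most one. Hence $\mathbb E(g^r)^2\le(2m_0^2+m-m_0)/m^2$. □

### B.2 PROOF OF THEOREM 4.3

**Upper bound.** Let $\theta^\star\in\Theta_\rho$ have zero population loss. Two applications of Equation 1 give

$$\mathcal L(\hat\theta)^{1/2}\le\widehat{\mathcal L}(\theta^\star)^{1/2}+n^{-1/2}+g_{\hat\theta}\le2\sup_{\Theta_\rho}g_\theta+n^{-1/2}.$$

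Square this inequality, and use Theorem 4.1 together with $\mathcal L\le2$.

The lower bound rests on one observation: affine maps preserve central symmetry. To reproduce a skewed reference law, a procedure must learn which source points are more likely than their opposites.

Let $K_0(y,y')=\varphi(\|y-y'\|^2/2)$ on a Euclidean space. On a line, $K_0$ has spectral density $\lambda(t)=(2\pi)^{-1/2}\exp(-t^2/2)$ or $\lambda(t)=2^{-1/2}\exp(-\sqrt2|t|)$, according to the choice of $\varphi$.

**Lemma B.1.** *For a unit vector $v$ and $0<\gamma\le1/2$, let*

$$Q=\tfrac12\delta_0+\tfrac{1+\gamma}4\delta_v+\tfrac{1-\gamma}4\delta_{-v}.$$

*There is an absolute constant $c_0>0$ such that every law $\nu$ that is symmetric about some point satisfies $\mathrm{MMD}_{K_0}(\nu,Q)\ge c_0\gamma$.*

*Proof.* Let $b$ be the center of $\nu$, and let $Q_b$ be the image of $Q$ under $y\mapsto2b-y$. This reflection preserves $K_0$ and $\nu$, so $\mathrm{MMD}(Q,Q_b)\le2\,\mathrm{MMD}(\nu,Q)$. Projecting $b$ onto $\mathbb Rv$ can only increase the cross terms of $\mathrm{MMD}^2(Q,Q_b)$, and it leaves the other terms unchanged. It therefore suffices to bound $\mathrm{MMD}(Q,Q_b)$ from below on the real line.

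The characteristic function of $Q$ is $\frac12(1+\cos t)+\frac{\mathrm i\gamma}2\sin t$. On $[0,2]$, it has modulus at least $1/4$ and argument $\vartheta(t)=\arctan(\gamma\tan(t/2))$. The spectral formula for MMD gives

$$\mathrm{MMD}^2(Q,Q_b)\ge c\int_0^2\sin^2(\vartheta(t)-bt)\,dt\ge\frac c8\int_{1/2}^1\sin^2(\vartheta(2t)-2\vartheta(t))\,dt.$$

The second step uses

$$|\sin(\vartheta(2t)-2\vartheta(t))|\le|\sin(\vartheta(2t)-2bt)|+2|\sin(\vartheta(t)-bt)|.$$

For $t\in[1/2,1]$, put $x=\tan(t/2)\in[1/4,0.55]$. Both $\vartheta(2t)$ and $2\vartheta(t)$ lie in $[0,\pi/4]$, and

$$\tan\vartheta(2t)-\tan2\vartheta(t)=\frac{2\gamma x^3(1-\gamma^2)}{(1-x^2)(1-\gamma^2x^2)}\ge\frac{3\gamma}{128}.$$

Multiplying by the two cosines gives $\sin(\vartheta(2t)-2\vartheta(t))\ge3\gamma/256$. □

**Lower bound in $n$.** Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Set

$$r=\min\{\lfloor\rho^2/2\rfloor,d-1\},\qquad c_1=\min\{1,c_0\}/2,\qquad\gamma=c_1\min\{1,\sqrt{r/n}\}.$$

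Note that $r\ge\min\{\rho^2,d\}/4$. All trajectories in the construction are constant across sites. The reference activation has law $Q$ with $v=\mathbf e_d$. For $\sigma\in\{\pm1\}^r$, the source activation $X$ has law

$$\mathbb P(X=0)=\frac12,\qquad\mathbb P(X=\pm\mathbf e_j)=\frac{1\pm\sigma_j\gamma}{4r},\qquad j\le r.$$

Let $A\mathbf e_j=\sigma_j\mathbf e_d$ for $j\le r$, and let $A$ fix the other basis vectors. Then $AX\sim Q$ and $\|A-\mathrm{Id}\|_F^2=2r\le\rho^2$. Each of these pairs of laws thus belongs to $\mathcal P_\rho$.

Draw $\sigma$ uniformly. The reference sample carries no information about $\sigma$. Let $\Delta_j$ be the number of source samples at $\mathbf e_j$ minus the number at $-\mathbf e_j$. The likelihood factorizes over $j$, and the posterior mean of $\sigma_j$ is $\bar\sigma_j=\tanh(\Delta_j\operatorname{artanh}\gamma)$. Hence

$$\mathbb E|\bar\sigma_j|\le2\gamma(\mathbb E\Delta_j^2)^{1/2}\le2\gamma\Big(\frac n{2r}+\frac{n^2\gamma^2}{4r^2}\Big)^{1/2}\le2c_1.$$

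Fix an interval $I$, and use the coordinates $|I|^{-1/2}(z_\ell)_{\ell\in I}$. In these coordinates, $K_I$ is $K_0$, and the reference law is $Q$ for some unit vector $v$. The steered tuple is $T(X)$ for an affine map $T$ chosen from the data. If $\Phi$ is the feature map of $K_0$, the mean embedding of $T(X)$ equals

$$\int\Phi\,d\nu+\frac\gamma{4r}\sum_{j\le r}\sigma_j\big[\Phi(T(\mathbf e_j))-\Phi(T(-\mathbf e_j))\big].$$

Here $\nu$ is the law obtained by setting $\gamma=0$, so it is symmetric about $T(0)$.

Apply Jensen's inequality conditionally on the data and the procedure's randomness. Together with Lemma B.1, this gives

$$\mathbb E\,\mathrm{MMD}_{K_0}(\mathrm{Law}(T(X)),Q)\ge c_0\gamma-\frac{\sqrt2\gamma}{4r}\sum_j\mathbb E|\bar\sigma_j|\ge\frac{c_0\gamma}2.$$

Squaring and summing over intervals with weights $w_I$ yields

$$\mathbb E\mathcal L(\hat\theta)\ge c_0^2\gamma^2/4\ge c\min\{1,\min\{\rho^2,d\}/n\}.$$

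**Lower bound in $m$.** Again use constant trajectories. Let the source activation be $\xi\mathbf e_d$ with $\xi\sim\mathcal N(0,1)$. Let the reference activation be $(\xi\pm h)\mathbf e_d$ with $h=1/(2\sqrt m)$. Both reference laws are reached by translations. Their squared MMD is

$$\int4\sin^2(ht)\exp(-t^2)\lambda(t)\,dt\ge c/m.$$

The two laws of the data have Kullback–Leibler divergence $2mh^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. By the triangle inequality, every procedure then has average MMD at least one quarter of the MMD between the two reference laws. This gives $\mathbb E\mathcal L(\hat\theta)\ge c/m$ for one of them. The larger of the two lower bounds proves the theorem.

**Actual trajectories.** Both constructions are generated by identity layers. Under affine steering, the actual trajectory is also an affine function of the source activation. The proofs use nothing more about it, so they apply unchanged. Zero actual loss is attainable, because $A^2=A$ in the first construction and a translation at the first site suffices in the second. This verifies Remark 4.4. □

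### B.3 PROOF OF THEOREM 4.5

The upper bounds follow from Theorem 4.1 and $(g^s_\theta)^2\le2$. All the lower bounds use one calculation.

**Lemma B.2.** *Let $\mathcal D_s$ be uniform on $2r$ distinct trajectories $x_{j,\pm}$. Suppose that for each $\sigma\in\{\pm\}^r$ there are $\theta_\sigma\in\Theta$ and a function $f_\sigma$ of RKHS norm at most one such that*

$$f_\sigma(\mathcal S_{\theta_\sigma}x_{j,\sigma_j})=a_j+b_j,\qquad f_\sigma(\mathcal S_{\theta_\sigma}x_{j,-\sigma_j})=a_j-b_j.$$

*Here $a_j$ and $b_j\ge0$ do not depend on $\sigma$. With $\bar b=r^{-1}\sum_jb_j$,*

$$\mathbb E\sup_{\theta\in\Theta}g^s_\theta\ge\tfrac12\bar b\min\{1,\sqrt{r/n}\}.$$

*If the equalities hold only up to an error $\zeta$, the bound decreases by at most $2\zeta$.*

*Proof.* Let $N_j$ and $\Delta_j$ be the sum and the difference of the sample counts of $x_{j,+}$ and $x_{j,-}$. Testing against $f_\sigma$ and maximizing over $\sigma$ gives

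$$\sup_\theta g^s_\theta\ge\sum_ja_j\Big(\frac{N_j}n-\frac1r\Big)+\frac1n\sum_jb_j|\Delta_j|.$$

The first sum has mean zero. With $t=n/r$, we have $\mathbb E\Delta_j^2=t$ and $\mathbb E\Delta_j^4\le t+3t^2$. Hölder's inequality gives

$$\mathbb E|\Delta_j|\ge\frac{t}{\sqrt{1+3t}}\ge\tfrac12\min\{t,\sqrt t\}.$$

An error of at most $\zeta$ in each function value changes each tested difference by at most $2\zeta$. □

**Parts (a) and (b).** Take $r=k$. Let $x_{j,\pm}$ be constant trajectories at $2k$ distinct basis vectors $\mathbf e_{j,\pm}$. Ablate the vectors $\mathbf e_{j,\sigma_j}$, and use $f_\sigma=K(\cdot,0)$. The two values are $1$ and $\varphi(1/2)$, so $\bar b\ge c$. This proves (a). These projections are diagonal, so $k=\lfloor d/2\rfloor$ proves (b).

**Part (c).** Take $r=\min\{\lfloor\rho^2\rfloor,d-1\}$ and constant trajectories at $\pm\mathbf e_j$ for $j\le r$. Let

$$A=\mathrm{Id}+\mathbf e_d\sum_{j\le r}\sigma_j\mathbf e_j^\top,\qquad f_\sigma=K\big(\cdot,(\mathbf e_d,\dots,\mathbf e_d)\big).$$

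Then $\|A-\mathrm{Id}\|_F^2=r$, and the two values are $\varphi(1/2)$ and $\varphi(5/2)$.

**Part (d).** Take $r=Jk$, with pairs indexed by a site $\ell$ and an index $j\le k$. The trajectory $x_{(\ell,j),\pm}$ equals $\sqrt J\,\mathbf e_{j,\pm}$ at site $\ell$ and zero elsewhere. At site $\ell$, ablate the $k$ vectors selected by $\sigma$. Use $f_\sigma=K(\cdot,0)$. Then

$$2b_{(\ell,j)}=\sum_{I\ni\ell}w_I\Big[1-\varphi\Big(\frac J{2|I|}\Big)\Big]\ge\big[1-\varphi(1/2)\big]\sum_{I\ni\ell}w_I.$$

For uniform weights, the average over $\ell$ of the last sum is $(J+2)/(3J)\ge1/3$. Hence $\bar b\ge c$.

**Part (e).** Choose coordinates in which the feature direction is $\mathbf e_d$. Write $u_+=\mathbf e_1$ and $u_-=\mathbf e_2$. For small $\eta>0$, define a trajectory $o$ by

$$o_\ell=\eta^{-2}\mathbf e_{\ell+2}+\mathbf e_d.$$

Let $x_{j,\pm}$ be $o$ with $\sqrt J\,u_\pm$ added at site $j$, for $j\le J$. All these activations have positive inner product with the feature direction.

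Given $\sigma\in\{\pm\}^J$, let the two columns $B_\pm$ of $B$ be the normalizations of

$$u_\pm+\eta\sum_{\ell:\ \sigma_\ell=\mp}\mathbf e_{\ell+2}.$$

They are orthonormal, and $(\mathrm{Id}-BB^\top)u_\pm\to0$ as $\eta\to0$.

The projection of $o_j$ onto the plane points along $B_{-\sigma_j}$ and has length asymptotic to $\eta^{-1}$. Adding $\sqrt J\,u_{-\sigma_j}$ increases this length by an amount tending to $\sqrt J$. Adding $\sqrt J\,u_{\sigma_j}$ changes it by an amount tending to zero.

By Equation 5, the steered versions of $x_{j,\sigma_j}$ and $x_{j,-\sigma_j}$ differ from $\mathcal S_{\theta_\sigma}o$ only at site $j$. The two distances tend to $0$ and $\sqrt J$, respectively. The values of $f_\sigma=K(\cdot,\mathcal S_{\theta_\sigma}o)$ therefore converge to those in part (d) with $k=1$. The convergence is uniform over the finitely many $\sigma$. Apply Lemma B.2 and let $\eta\to0$. □

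## C RELATED WORK AND ADDITIONAL DISCUSSION

**Uniform bounds for learned kernels.** An affine map followed by a Gaussian kernel is a Gaussian kernel with a learned metric. Srebro & Ben-David (2006) bound the pseudo-dimension of such families, by $d(d+1)/2$ for a full metric. Ying & Campbell (2010) develop Rademacher chaos complexity for kernel learning, and Sriperumbudur et al. (2009) apply that approach to MMD. Ni & Huo (2024) treat general classes of transformations under regularity conditions on the kernel. Theorem 3.1 differs in its dependence on the distance from the identity, and in allowing unbounded matrices $D_e$ of any rank. Its bound for unrestricted $M$ is a consequence of rescaling.

**Change of measure.** Letarte et al. (2019) treat the spectral measure of a kernel as a prior over Fourier features. Biggs et al. (2023) combine a change of measure over kernels with concentration of MMD statistics. Audibert & Bousquet (2007) combine PAC-Bayesian bounds with chaining. Appendix A draws on these ideas. Singular maps require a prior built from the sampled pairs, and shared matrices require the Poisson features in place of Fourier features.

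**Determinant maximization.** Selecting a few vectors by maximizing a determinant underlies barycentric spanners (Awerbuch & Kleinberg, 2008) and the local search construction of volumetric spanners (Bhaskara et al., 2023). The exchangeability step in Lemma A.1 is the sampling argument of Gärtner & Welzl (2001). Here the identity serves as a regularizer, so the number of selected pairs depends on $\beta(M)$ and not on the dimension.

**Lower bounds.** The $1/m$ term in Theorem 4.3 is the familiar rate for estimating a kernel mean embedding (Tolstikhin et al., 2017). We include its short proof for completeness. The term $\min\{\rho^2,d\}/n$ is specific to learning the map, and its proof applies even when the reference law is known exactly.
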